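# Consistent polyhedral Markov fields on regular tessellations: construction in three dimensions and classification in all dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schreiber and van Lieshout constructed exactly solvable binary fields on regular line tessellations which remain Markov in every convex window. We classify such fields on regular hyperplane tessellations of $\mathbb R^d$, for every $d$, assuming two exchangeable colours and one activity $\pi_H\in(0,1)$ per hyperplane. On every regular tessellation of $\mathbb R^3$ we construct a solvable consistent field whose interfaces can bend at every ridge, provided that $(1+\pi_H)(1+\pi_{H'})\ge2$ for intersecting planes. When all activities equal $\sqrt2-1$, the interfaces never cross, although they may touch at nodes, and the generic planar sections are the Schreiber–van Lieshout fields. If every plane contains a node, this is the only non-crossing consistent field. If four hyperplanes meet, no consistent field can bend at every ridge.

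## 1 Introduction

Bayesian segmentation of an image requires a prior on the interfaces between its regions. In the plane, the polygonal fields of Arak & Surgailis (1989) and Arak, Clifford & Surgailis (1993) are unusually tractable priors. They are Markov, their partition function is known, and they can be sampled exactly by a sweep in any direction. These features rest on *consistency*: the restriction of the field to a convex window is a Markov field of the same form. Kluszczyński et al. (2007) applied them to segmentation. Schreiber & van Lieshout (2010) found a discrete counterpart on an arbitrary regular family of lines, and van Lieshout (2012) extended it to more colours.

Volume data call for a spatial version. Schreiber (2005) constructed a polyhedral Markov field in $\mathbb R^3$, but left open the construction of a consistent one. Unilateral lattice fields (Pickard, 1977, 1980) have spatial analogues (Qian & Titterington, 1991), but these are tied to the coordinate directions.

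This paper settles the question in the discrete setting of Schreiber & van Lieshout, that is, for two exchangeable colours and activities in $(0,1)$. The answer depends sharply on the dimension.

- In the plane, the activities are arbitrary, and there is a free bending parameter wherever two lines meet.
- In space, there are consistent fields that can bend everywhere. At a node, their bending parameters are determined by the activities, which must satisfy $(1+\pi_H)(1+\pi_{H'})\ge2$. If every plane contains a node, the non-crossing planar field extends to space precisely when all activities equal $\sqrt2-1$.
- As soon as four hyperplanes meet, no consistent field can bend everywhere.

The proofs reduce consistency to an identity for the colours around a single face, which is then solved in every codimension. Several ingredients have known antecedents. Formula (3) below has the form of the cluster variation ansatz of Kikuchi (1951), which Pelizzola (2000) showed to be exact for certain planar models. Removing cells by a sweep adapts the dynamic representation of Arak & Surgailis; Rubinstein & Rubinstein (2012) use a similar peeling of arrangements. The bending parameter forced in space is the free-fermion value of Fan & Wu (1970), and one of the constraints at a node is the star–triangle relation of Baxter (1978).

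Section 2 defines the fields and gives the local criterion. Section 3 constructs the spatial fields, and Section 4 contains the classification. Examples follow in Section 5, and Section 6 discusses limitations and open questions.

## 2 Polyhedral fields on regular tessellations

A *regular tessellation* of $\mathbb R^d$ is a locally finite family $\mathcal T$ of hyperplanes such that members with a common point have linearly independent normals. Non-empty intersections of members of $\mathcal T$, including $\mathbb R^d$ itself, are called *flats*. The family divides $\mathbb R^d$ into relatively open convex *faces*. Those of codimension $0,1,2,3$ are called *cells*, *facets*, *ridges* and *nodes*.

A face $G$ of codimension $k$ lies in the closure of $2^k$ cells, which form a cube $Q_G\cong\{0,1\}^k$. Any of them may be taken as the origin. The subcubes of $Q_G$ are the cubes $Q_F$ of the faces $F$ whose closure contains $G$. A *window* is a bounded open convex set $D$, possibly empty. The finite family $\mathcal F(D)$ of faces meeting $D$ is closed under passing to subcubes.

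A colouring $\sigma$ gives each cell the value $0$ (white) or $1$ (black), and colours are added modulo $2$. A facet between cells of different colours is an *interface*. Fix activities $\pi_H\in(0,1)$, $H\in\mathcal T$, and put
$$u_H=\frac1{1+\pi_H},\qquad v_H=1-u_H,\qquad \theta_H=u_H-v_H.$$
Thus $0<v_H<\frac12$ and $\pi_H=(1-\theta_H)/(1+\theta_H)$.

A random colouring is a *consistent field* with these activities if the following hold.

**(C1)** Its law is invariant under exchanging the colours.

**(C2)** Each facet in $H$ is an interface with probability $v_H$.

**(C3)** Let $D$ be a window and $c$ a cell meeting $D$. The conditional law of $\sigma(c)$, given the other cells meeting $D$, depends only on the cells whose closures meet that of $c$ inside $D$.

The first lemma passes from a window to a smaller one by removing one cell at a time.

**Lemma 1.** *Let $D'\subseteq D$ be windows. There are decreasing windows $D_0,\dots,D_n$, with $\mathcal F(D_0)=\mathcal F(D)$ and $\mathcal F(D_n)=\mathcal F(D')$, such that each step has the form*
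$$\mathcal F(D_{j-1})\setminus\mathcal F(D_j)=\{F:\ c\in Q_F\subseteq Q_G\}\tag{1}$$
*for some face $G$ and cell $c\in Q_G$. If $D'=\emptyset$, we may arrange that each flat meeting $D$ is spanned by the face $G$ of exactly one step.*

**Proof.** Choose open polytopes $P'$ and $P$ with $\overline{P'}\subset D'\cap P$ and $\overline P\subset D$, meeting the same faces as $D'$ and $D$ respectively. These properties survive small perturbations of the bounding hyperplanes. We reach $P'$ from $P$ by cutting with one half-space at a time. If $D'=\emptyset$, we use a single half-space missing $P$.

It therefore suffices to pass from $P$ to $P\cap\{\ell<s_0\}$, with $\ell$ linear. By successive perturbations we may assume that the bounding hyperplanes of $P$ and the members of $\mathcal T$ meeting $D$ form a regular family, and that $\ell$ takes distinct values at its vertices.

Let $s$ decrease to $s_0$. A face $F$ ceases to meet $P\cap\{\ell<s\}$ when $s$ reaches the minimum of $\ell$ on $\overline{F\cap P}$, which is attained at a vertex $z$. Take affine coordinates centred at $z$ in which the members of $\mathcal T$ through $z$ are $y_1=0,\dots,y_k=0$, and $P$ is locally $\{y_{k+1},\dots,y_d>0\}$. The coefficients of $\ell$ are non-zero, and by reflection we make the first $k$ positive.

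Faces are lost at $z$ exactly when the other coefficients are positive too. The lost faces are then those adjacent to $z$ on which $y_1,\dots,y_k\ge0$. This is (1), with $G$ the face containing $z$.

A step thus occurs at $z$ exactly when $z$ minimises $\ell$ on $X\cap\overline P$, where $X$ is the flat spanned by $G$. Conversely, for any flat $X$ meeting $P$, the minimiser lies on $\dim X$ bounding hyperplanes of $P$. It therefore lies only on those members of $\mathcal T$ which contain $X$. This proves the last assertion. ∎

Let $(f_F)$ be probability laws on the colourings of the cubes $Q_F$, such that $f_F$ is a marginal of $f_G$ whenever $Q_F\subseteq Q_G$. Define functions $J_F\ge0$ recursively by
$$f_G=\prod_{Q_F\subseteq Q_G}J_F,$$
putting $J_G=0$ wherever $f_G=0$. We say that $(f_F)$ satisfies the *corner condition* if, for every face $G$ and every $c\in Q_G$,
$$\sum_{\sigma(c)}f_G(\sigma)=\prod_{Q_F\subseteq Q_G,\ c\notin Q_F}J_F(\sigma).\tag{2}$$

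**Proposition 1.** *The laws $(f_F)$ are the marginals of a random colouring with property (C3) if and only if they satisfy the corner condition. The colouring of the cells meeting a window $D$ then has the law*
$$W_D(\sigma)=\prod_{F\in\mathcal F(D)}J_F(\sigma).\tag{3}$$

**Proof.** Assume (2). In a step (1), $W_{D_{j-1}}$ equals $f_G$ times factors not involving $c$. Summing over $\sigma(c)$ gives $W_{D_j}$. Hence $W_{D'}$ is a marginal of $W_D$ for $D'\subseteq D$, and the total mass is $W_\emptyset=1$. Kolmogorov's theorem gives a colouring of all cells. It has property (C3) by the product form. Taking for $D$ a small ball about a point of $G$ shows that $f_G$ is its marginal.

Conversely, assume (C3). Near a point of $G$, choose coordinates in which $c=\{y_1,\dots,y_k>0\}$. A small ball intersected with $\{y_1+\dots+y_k<0\}$ meets exactly the faces on the right of (2). So (2) is formula (3) for a window meeting $2^k-1$ cells.

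We prove (3) by induction on the number of cells meeting $D$. Take the first step $(G,c)$ of Lemma 1 with $D'=\emptyset$. The induction hypothesis gives (3) for $D_1$ and (2) for $(G,c)$. By (C3), the conditional law of $\sigma(c)$ given the remaining cells is $f_G$ divided by the left side of (2). This ratio is the product of the $J_F$ over the faces in (1), which proves (3) for $D$. ∎

Read backwards, Lemma 1 is a *dynamic representation*: cells are coloured one at a time, each from its conditional law given the rest of one cube.

Condition (2) has a similar reading. Put the origin of $Q_G$ opposite to $c$, write $[0,z]=\{x:x\le z\}$, and group the factors in (2) by the maximal vertex $z$ of $Q_F$. If the corner condition holds on all proper subcubes, then (2) is equivalent to the following statement.

**(S)** Under $f_G$, the cells $z\ne c$ can be coloured successively, in any order compatible with $\le$, each from its conditional law given the other cells of $[0,z]$.

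For cells and facets, (C1) and (C2) determine $f_F$, and (2) holds. Consider next a ridge in $H_1\cap H_2$. Write the colouring of its square as
$$\sigma(x)=\sigma(0)+\eta_1x_1+\eta_2x_2+qx_1x_2.$$
The interface *bends* at the ridge if $q=1$. It *crosses* itself if $q=0$ and $\eta=(1,1)$, which is the chessboard colouring. Throughout we use the notation
$$m_i=(-1)^{\eta_i}\theta_i,\qquad w_i=\tfrac12(1+m_i),$$
so that $w_i$ is the probability of the value $\eta_i$.

By (C1) it suffices to specify the law $p(\eta,q)$. Moving the origin leaves $\eta$ unchanged if $q=0$, and adds an arbitrary vector to it if $q=1$. Hence (S) at all four origins says that $p(\eta,0)+p(\eta',1)=w_1w_2$ for all $\eta,\eta'$. The non-negative solutions are
$$p(\eta,1)=r\,v_1v_2,\qquad p(\eta,0)=w_1w_2-r\,v_1v_2,\qquad 0\le r\le1.\tag{4}$$
We call $r$ the *bending parameter*. Given $\eta$, a bend has probability
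$$\gamma_{12}=r\,v_1v_2/(w_1w_2).$$

Bends are excluded when $r=0$, and crossings when $r=1$. For $r=1$, the probability $\gamma_{12}$ equals $\pi_1\pi_2,\ \pi_2,\ \pi_1,\ 1$ at $\eta=00,10,01,11$. These are the birth, turning and collision rules of Schreiber & van Lieshout (2010, Section 3), and $v_H$ is their boundary birth probability. Their planar field is therefore the case $d=2$, $r\equiv1$.

## 3 Consistent polyhedral fields in three dimensions

Consider a node in $H_1\cap H_2\cap H_3$, and write the colouring of its cube as
$$\sigma(x)=\sigma(0)+\sum_i\eta_ix_i+\sum_{i<j}q_{ij}x_ix_j+\varepsilon x_1x_2x_3.$$
By (S), the corner condition for the law $p(\eta,q,\varepsilon)$ reads
$$p(\eta,q,0)+p(\eta,q,1)=g(\eta,q):=w_1w_2w_3\prod_{i<j}\gamma_{ij}^{q_{ij}}(1-\gamma_{ij})^{1-q_{ij}}.\tag{5}$$
It must hold for each of the eight origins.

In this section the bending parameters are
$$r^*_{ij}=\frac{2}{(1+\pi_i)(1+\pi_j)}.\tag{6}$$
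They are admissible exactly when
$$(1+\pi_i)(1+\pi_j)\ge2,\quad\text{equivalently}\quad\theta_j\le\pi_i,\tag{7}$$
and we assume this for $i\neq j$. Then $\gamma_{ij}=\frac12(1-m_i)(1-m_j)$. Put
$$\kappa=\prod_iu_iv_i,\qquad \Delta_{ij}=2(1-\gamma_{ij})\ge0,\qquad U(m)=\prod_i(1+m_i)-2m_1m_2m_3.$$
Direct expansion gives the following identities, and their versions with permuted indices:
$$U(m)=(1+m_3)\Delta_{12}+2m_1m_2,\tag{8}$$
$$\Delta_{13}\Delta_{23}=(1-m_3)U(m)+2m_3(1+m_3).\tag{9}$$

For $t\in\mathbb R$ we define weights $p_t$ as follows. If $\varepsilon=1$, there is exactly one origin at which $q=0$. With $m$ read at that origin, set
$$p_t=\kappa\,(U(m)-2t).\tag{10}$$
If $\varepsilon=0$, then $q$ does not depend on the origin. With $\{i,j,k\}=\{1,2,3\}$, set
$$p_t=\begin{cases}
g(\eta,0)-\kappa\,(U(m)-2t)&\text{if }q=0,\\[2pt]
2\kappa\Big(t+m_k\dfrac{1+m_k}{1-m_k}\Big)&\text{if }q_{ij}=1,\ q_{ik}=q_{jk}=0,\\[6pt]
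2\kappa\,(t-m_im_j)&\text{if }q_{ij}=0,\ q_{ik}=q_{jk}=1,\\[2pt]
2\kappa\,(t-m_1m_2m_3)&\text{if }q_{12}=q_{13}=q_{23}=1.
\end{cases}\tag{11}$$
When $\varepsilon=0$, moving the origin across $H_i$ adds $q_{ij}$ to $\eta_j$ for each $j\ne i$. Every line of (11) is therefore independent of the origin.

**Lemma 2.** *For the parameters (6), the real solutions of (5) at all eight origins are exactly the weights $p_t$, $t\in\mathbb R$.*

**Proof.** Fix any origin. For the colouring $(\eta,q,1)$, the origin used in (10) is $(q_{23},q_{13},q_{12})$, and there $\eta_i$ becomes $\eta_i+q_{ij}q_{ik}$. For $q=0$, equation (5) holds by definition. Up to permutation, three cases remain.

- If only $q_{12}=1$, then $g=\kappa\Delta_{13}\Delta_{23}/(1-m_3)$, and (5) is (9).
- If only $q_{12}=0$, then $g=\kappa(1-m_3)\Delta_{12}$. The left side of (5) is $\kappa\,(U(m_1,m_2,-m_3)-2m_1m_2)$, and the two agree by (8).
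- If all $q_{ij}=1$, then $g=\kappa\prod_i(1-m_i)=\kappa\,(U(-m)-2m_1m_2m_3)$, as required.

The difference of two solutions changes sign whenever one cell is recoloured. It is thus a multiple of $(-1)^\varepsilon$, and adding such a multiple to $p_t$ only changes $t$. ∎

The next lemma shows that positivity requires nothing beyond the pairwise condition (7).

**Lemma 3.** *Under (7), the set $I=\{t:p_t\ge0\}$ is a non-empty compact interval. Its right endpoint is*
$$t^*=\tfrac12(1-\theta_1)(1-\theta_2)(1-\theta_3)+\theta_1\theta_2\theta_3,$$
*and $t\ge\theta_i\theta_j$ for all $t\in I$ and $i\ne j$. For $t\in I$, a colouring has positive probability if one square is white and the opposite square is not a chessboard.*

**Proof.** Note that $2t^*=U(-\theta)$. The bounds $\theta_i\theta_j\le t\le t^*$ are necessary by (10) and the third line of (11). Since $p_t$ is affine in $t$, the assertions about $I$ follow once we show that $p_{t^*}\ge0$.

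By (8), changing some $m_i$ from $-\theta_i$ to $\theta_i$ cannot decrease $U$. So (10) is non-negative at $t^*$. Identity (9) at $m=-\theta$, together with (7), gives $t^*\ge\theta_k\pi_k\ge\theta_k\theta_j$. So the last three lines of (11) are non-negative.

It remains to treat $q=0$, $\varepsilon=0$. If $\eta=(1,1,1)$, the weight is $g(\eta,0)\ge0$. If $\eta_1=\eta_2=0$, let $q'$ have only $q'_{12}=1$. Subtracting the equations (5) for $0$ and $q'$ gives, for every $t$,
$$p_t(\eta,0,0)-p_t(\eta,q',0)=w_1w_2w_3(1-\gamma_{13})(1-\gamma_{23})(1-4v_1v_2)>0.\tag{12}$$
The last case, up to permutation, is $\eta=(0,1,1)$. Here $U(m)-2t^*=2\theta_1\Delta_{23}$ and $\Delta_{1j}=(1+\theta_j)(\pi_j+\theta_1)$. Consequently
$$p_{t^*}(\eta,0,0)=\kappa\Delta_{23}\Big(\frac{(\pi_2+\theta_1)(\pi_3+\theta_1)}{1-\theta_1}-2\theta_1\Big).$$
This is non-negative, because by (7)
$$\begin{aligned}(1+\theta_1)(\pi_2+\theta_1)(\pi_3+\theta_1)&=(1-\theta_1)(\pi_2-\theta_1)(\pi_3-\theta_1)\\&\quad+2\theta_1\big[(1+\pi_2)(1+\pi_3)-2\big]+2\theta_1(1+\theta_1^2)\\&\ge2\theta_1(1-\theta_1^2).\end{aligned}$$

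Finally, let $t\in I$ and let the square $x_3=0$ be white. If the opposite square has $0$ or $4$ black cells, positivity follows from (12). If it has two adjacent black cells, the weight is $2\kappa(t+\theta_k/\pi_k)>0$ for some $k$. If it has $1$ or $3$, the weight is at least $\kappa\,(U(\theta_1,\theta_2,\pm\theta_3)-U(-\theta))$. This is positive by (8), since $\Delta_{23}>0$ when $m_2=\theta_2$. ∎

Now let $d=3$, and assume (7) for all intersecting pairs of planes. Give each ridge the law (4) with parameter (6), and each node $n$ the law $p_t$ for some $t=t_n\in I$. One may always take $t_n=t^*$. By (5), the ridge laws are marginals of the node laws.

The white colouring $\mathbf 0$ has positive probability on every cube. Define the Hamiltonian
$$\Phi_D(\sigma)=-\sum_{F\in\mathcal F(D)}\log\frac{J_F(\sigma)}{J_F(\mathbf 0)}\ \in\mathbb R\cup\{+\infty\}.$$
Only faces lying on the interface surface contribute to it. Let $\mathcal A_D$ be the colouring of the cells meeting $D$ with law $e^{-\Phi_D}/Z[\Phi_D]$. At a node $n$, write
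$$\beta_n=\kappa\,(U(\theta)-2t_n)/g(0,0)$$
for the probability that the eighth cell is black when the other seven are white.

**Theorem 1.** *Let $\mathcal T$ be a regular tessellation of $\mathbb R^3$, with activities in $(0,1)$ satisfying $(1+\pi_H)(1+\pi_{H'})\ge2$ whenever $H$ and $H'$ intersect. The fields $\mathcal A_D$ have the following properties.*

**Consistency:** *They are the restrictions of one consistent field $\mathcal A$ on $\mathbb R^3$.*

**Linear sections:** *Along a line lying in no plane of $\mathcal T$ and meeting no ridge or node, the planes $H$ crossed carry interfaces independently, with probabilities $\pi_H/(1+\pi_H)$.*

**Planar sections:** *On a plane containing no flat of $\mathcal T$, the field is the planar consistent field with the induced activities and the bending parameters (6). If $\pi_H\equiv\sqrt2-1$, it is the field of Schreiber & van Lieshout.*

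**Solvability:** *For every non-empty window $D$,*
$$Z[\Phi_D]=2\prod_{H\cap D\ne\emptyset}(1+\pi_H)\prod_{\{H,H'\}:\,H\cap H'\cap D\ne\emptyset}\frac1{1-2v_Hv_{H'}}\ \prod_{n\in D}\frac1{1-\beta_n}.\tag{13}$$

**Markov property:** *Under $\mathcal A_D$, the conditional law of any set of cells, given the others, depends only on the cells touching that set inside $D$.*

**Proof.** The corner condition holds by (4) and Lemmas 2 and 3. Proposition 1 gives a consistent field with laws $W_D=W_D(\mathbf 0)\,e^{-\Phi_D}$. This proves consistency and the Markov property, and shows that $Z[\Phi_D]=1/W_D(\mathbf 0)$.

We compute $W_D(\mathbf 0)$ from the dynamic representation, which by Lemma 1 has one step for each flat meeting $D$. Given that all earlier cells are white, the new cell is white with probability $\frac12$, $u_H$, $1-2v_Hv_{H'}$ or $1-\beta_n$, according to the codimension of the flat. This gives (13).

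For the sections, let $B$ be a bounded, relatively open, convex subset of the line or plane. Choose a compact convex $B_0\subset B$ meeting every face that $B$ meets. A thin open convex neighbourhood of $B_0$ meets only faces whose closures meet $B_0$, and by transversality all of these meet $B$. So the law on $B$ is the product (3) over the faces meeting $B$. This is the law of the lower-dimensional consistent field with the same facet and ridge laws. Finally, $r^*=1$ when both activities equal $\sqrt2-1$. ∎

## 4 Classification of consistent polyhedral fields

We now show that the choice (6) was forced, and that the construction cannot be carried further. Both arguments compute a conditional covariance from two different origins. The dimension $d$ is again arbitrary.

**Lemma 4.** *At any node of a consistent field, parallel squares of the cube have equal bending parameters. Of the resulting numbers $r_{12},r_{13},r_{23}$, either at most one is positive, or all three are given by (6).*

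**Proof.** There is nothing to prove if all six parameters vanish. So suppose that the square $x_1=0$ has $r>0$, and let $S$ be its colouring. Put $\zeta_y=\sigma(0,y)+\sigma(1,y)$ for $y\in\{0,1\}^2$.

By (5), $\eta_1=\zeta_{00}$ is independent of $S$. Given $S$ and $\eta_1$, the variables $\zeta_{10}=\eta_1+q_{12}$ and $\zeta_{01}=\eta_1+q_{13}$ are independent. Their regression slopes on $\eta_1$ are
$$\lambda_j(\eta_j)=1-\frac{r_{1j}v_j}{u_1w_j},\qquad j=2,3,$$
where the $r_{1j}$ belong to the squares through the origin. Therefore
$$\operatorname{Cov}(\zeta_{10},\zeta_{01}\mid S)=u_1v_1\,\lambda_2(\eta_2)\lambda_3(\eta_3).$$

Computed from the origin $(0,1,1)$, the same covariance does not involve $\sigma(0,0,0)$. Since $r>0$, every value of $S$ other than a chessboard has positive probability. So, whatever the colours of $(0,1,0)$ and $(0,0,1)$, some colour of $(0,1,1)$ is compatible with both colours of $(0,0,0)$. It follows that $\lambda_2(\eta_2)\lambda_3(\eta_3)$ is unchanged when both arguments are flipped. Adding and subtracting the two resulting equations gives
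$$(\lambda_2(0)-\lambda_2(1))(\lambda_3(0)+\lambda_3(1))=0=(\lambda_2(0)+\lambda_2(1))(\lambda_3(0)-\lambda_3(1)).$$
Now
$$\lambda_j(0)-\lambda_j(1)=r_{1j}(1-\pi_j)/u_1,\qquad \lambda_j(0)+\lambda_j(1)=2\,(1-r_{1j}/r^*_{1j}).$$
Hence $r_{12}$ and $r_{13}$ either both vanish or are both given by (6).

Letting the origin range over the square $x_1=0$, we see that the four adjoining squares either all have $r=0$ or all satisfy (6). In the first case $\zeta_y$ does not depend on $y$, so the squares $x_1=0$ and $x_1=1$ have the same parameter. In the second case, the same argument applied to an adjoining square shows that all six satisfy (6). ∎

**Lemma 5.** *No consistent field has a face of codimension four all of whose squares have the parameters (6).*

**Proof.** Suppose there is such a face. Then (7) holds, and by Lemma 2 each three-dimensional subcube has a law $p_t$, with its own $t$.

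Call the cells with fixed $(x_3,x_4)=y$ a *layer*. Let $b_y$ indicate a bend in this layer, and let $L_y$ be the colouring of its three cells with $(x_1,x_2)\ne(1,1)$. We use three values of $L_y$. The value $L^0$ is white, $L^1$ has only $(1,0)$ black, and $L^2$ has only $(0,1)$ black.

*Step 1.* We claim that, whatever $t$ is, the $3\times3$ matrix
$$C_{ij}=\operatorname{Cov}(b_{00},b_{10}\mid L_{00}=L^i,\ L_{10}=L^j)$$
has rank at least two.

Work in the subcube $x_4=0$, where $b_{00}=q_{12}$ and $b_{10}=q_{12}+\varepsilon$. The conditioning fixes $\eta$, $q_{13}$ and $q_{23}$, with $\eta_3=0$. By (5), these values have probability
$$n_{ij}=u_3\,N_1(\eta_1,\eta_1+q_{13})\,N_2(\eta_2,\eta_2+q_{23})>0,$$
where
$$N_k(0,0)=u_k(1-2v_kv_3),\quad N_k(1,1)=v_k(1-2u_kv_3),\quad N_k(0,1)=N_k(1,0)=2u_kv_kv_3.$$
Given them, $b_{00}=1$ has probability $\gamma=\gamma_{12}$. Thus
$$n_{ij}C_{ij}=(1-\gamma)\,p_t(q_{12}=1,\varepsilon=0)-\gamma\,p_t(q_{12}=0,\varepsilon=1),$$
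the other arguments of $p_t$ being the fixed ones.

Put $\tau=\frac14(1-\theta_1^2)(1-\theta_2^2)$ and $\delta=1/\pi_3-1>0$. By (8),
$$\tfrac12\gamma\,U(m_1,m_2,\pm\theta_3)=\tau\pm\theta_3\gamma(1-\gamma).$$
Substituting (10) and (11) gives $n_{ij}C_{ij}=2\kappa\,[\,t-\tau+\theta_3(1-\gamma)X\,]$, where
$$X=1+\delta-\gamma,\qquad-(m_2+\gamma),\qquad-(m_1+\gamma),\qquad\gamma-m_1m_2$$
for $(q_{13},q_{23})=00,\ 10,\ 01,\ 11$ respectively. The values of $1-\gamma$ at $L^0,L^1,L^2$ are
$$a_0=1-2v_1v_2,\qquad a_1=1-2u_1v_2,\qquad a_2=1-2v_1u_2,$$
all in $(0,1)$. With $s=(t-\tau)/\theta_3$ we obtain $n_{ij}C_{ij}=2\kappa\theta_3A_{ij}$, where $A$ is symmetric and
$$A_{ii}=s+a_i(a_i+\delta),\qquad A_{01}=s-a_0a_1,\qquad A_{02}=s-a_0a_2,\qquad A_{12}=s+a_1a_2.$$

Suppose that $C$ has rank at most one. Since $n_{00}n_{12}=n_{10}n_{02}$, we have $A_{00}A_{12}=A_{01}A_{02}$. This equation is linear in $s$, with solution
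$$s=-a_0a_1a_2\delta/M,\qquad M=(a_0+a_1)(a_0+a_2)+a_0\delta.$$
Using $a_0+a_2=2u_1$, substitution yields
$$\begin{aligned}MA_{00}&=a_0^2\,(a_0+a_1+\delta)(2u_1+\delta),\\ MA_{11}&=a_1\,(a_0+a_1+\delta)(2u_1a_1+a_0\delta),\\ MA_{01}&=-2u_1a_0a_1\,(a_0+a_1+\delta).\end{aligned}$$
As $1/v_3=2+\delta$, it follows that
$$\frac{A_{00}A_{11}}{A_{01}^2}=\Big(1+\frac\delta{2u_1}\Big)\Big(1+\frac{a_0\delta}{2u_1a_1}\Big),\qquad
\frac{n_{00}n_{11}}{n_{01}n_{10}}=\Big(1+\frac\delta{2u_1}\Big)\Big(1+\frac\delta{2v_1}\Big).$$
The rank assumption makes these ratios equal, so $u_1a_1=v_1a_0$. But $u_1a_1-v_1a_0=\theta_1\theta_2>0$. This proves the claim. The corresponding matrix $C'$ for the subcube $x_3=0$ likewise has rank at least two.

*Step 2.* Apply (S) to the four-dimensional cube. We may colour the twelve cells of $L=(L_y)$ first, then draw $b_{00}$, and then draw $b_{10}$ and $b_{01}$ conditionally independently. When $(L_{00},L_{10},L_{01})=(L^i,L^j,L^k)$, regression on $b_{00}$ gives
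$$\operatorname{Cov}(b_{10},b_{01}\mid L)=\frac{C_{ij}\,C'_{ik}}{a_i(1-a_i)}.\tag{14}$$
Computed from the origin $(0,0,1,1)$, this covariance does not involve $L_{00}$.

Fix $j$ and $k$. Take $L_{11}=L^j$ if $j=k$, and $L_{11}=L^0$ otherwise. The twelve cells form the subcubes $x_1=0$ and $x_2=0$, which by (S) are independent given their common square. That square is white, and neither opposite square is a chessboard. By Lemma 3, this value of $L$ has positive probability for each $i$. Hence the right side of (14) does not depend on $i$.

If it is non-zero for some $j,k$, then column $k$ of $C'$ has no zero entry. Every column of $C$ is then a multiple of $(a_i(1-a_i)/C'_{ik})_i$, contrary to Step 1. Otherwise, for each $i$, row $i$ vanishes in $C$ or in $C'$. One of the two matrices then has two zero rows, again contrary to Step 1. ∎

Given numbers $r_{HH'}\in[0,1]$ for the intersecting pairs of hyperplanes, call $H$ and $H'$ *linked* if $r_{HH'}>0$.

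**Theorem 2.** *Let $\mathcal T$ be a regular tessellation of $\mathbb R^d$ with activities in $(0,1)$. Through (4), (10) and (11), the consistent fields correspond one to one with the following choices of parameters.*

1. *A number $r_{HH'}\in[0,1]$ for each intersecting pair, subject to two rules:*
   - **(R1)** *if three hyperplanes have a common point and two of their pairs are linked, then all three parameters are given by (6);*
   - **(R2)** *no four hyperplanes with a common point are pairwise linked.*
2. *A number $t\in I$ for each pairwise linked triple with a common point.*

**Proof.** Take a consistent field. Any two ridges in $H\cap H'$ are joined by a chain in which consecutive ridges are parallel squares at a node. By Lemma 4 they share a parameter $r_{HH'}$, and (R1) holds. Lemma 5 then gives (R2).

By (R1), being equal or linked is an equivalence relation among the hyperplanes containing a face $G$. By (R2), its classes have at most three members. If there is one class, $f_G$ is a facet law, a ridge law (4) or, by Lemma 2, a law $p_t$.

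Suppose there are several classes. There are no bends between different classes, so the colouring of $Q_G$ is almost surely a sum of functions, each depending on the coordinates of one class. Parallel subcubes belonging to one class therefore have the same law. Applied to faces of codimension four, this shows that $t$ is constant along the flat of a linked triple. Moreover, the colour of any cell of $Q_G$ is determined by the others, so (2) determines $f_G$ from the laws on proper subcubes. By induction and Proposition 1, the parameters determine the field.

Conversely, let parameters be given. For a face $G$ of positive codimension, let $f_G$ be the law of a sum of independent colourings, one for each class. According to the size of the class, use the facet law, the ridge law or $p_t$. These laws are compatible under restriction and satisfy (C1) and (C2).

For a single class the corner condition has already been checked. For several classes we verify (S), by induction on the codimension. Given $\sigma(0)$, the subcubes through the origin belonging to the separate classes are independent, and each is generated as in (S). The colour of any other cell $z$ is fixed by additivity, by the same rule in $[0,z]$ as in $Q_G$. So (S) holds, and Proposition 1 gives the field. ∎

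Call a consistent field *flexible* if every ridge carries a bend with positive probability. Call it *non-crossing* if almost surely no ridge carries a crossing. By (4), non-crossing fields are flexible.

**Corollary 1.** *Let $\mathcal T$ be a regular tessellation of $\mathbb R^d$ with activities in $(0,1)$.*

*(a) If four hyperplanes have a common point, there is no flexible consistent field.*

*(b) If $d=3$ and every line $H\cap H'$ contains a node, flexible consistent fields exist if and only if (7) holds for all intersecting pairs. They are exactly the fields of Theorem 1.*

*(c) If $d=3$ and every plane contains a node, a non-crossing consistent field exists if and only if $\pi_H=\sqrt2-1$ for all $H$. It is then unique.*

**Proof.** Parts (a) and (b) are Theorem 2 with all intersecting pairs linked. In (c) we have $r\equiv1$. Rule (R1) gives $(1+\pi_i)(1+\pi_j)=2$ for the three pairs at each node, whence $1+\pi_i=\sqrt2$. For these activities $\theta_i=\sqrt2-1$ and $t^*=\theta_i\theta_j$. So $I=\{t^*\}$ by Lemma 3, and Theorem 2 gives exactly one field. ∎

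## 5 Examples

**The non-crossing field.** Put $\xi=\sqrt2-1$. The table lists the colourings around a node that have positive probability, as obtained from (10) and (11) with $t=\xi^2$. The probability of a colouring is its weight divided by $4\sqrt2$.

| Cells of one colour | Number of colourings | Weight |
|---|---|---|
| none | 2 | $8\xi^3-2\xi^4$ |
| one cell | 16 | $2\xi^4$ |
| two adjacent cells | 24 | $2\xi^4$ |
| two antipodal cells | 8 | $\xi^5$ |
| three cells of a square | 48 | $2\xi^5$ |
| a square | 6 | $4\xi^4-2\xi^5$ |
| a cell and its three neighbours | 8 | $\xi^6$ |
| a path with one step in each direction | 24 | $\sqrt2\,\xi^5$ |

Every ridge borders zero or two interface facets. The interfaces thus form polyhedral surfaces without boundary, which touch only at nodes of the antipodal type. Such nodes have positive probability. So, in the setting of Corollary 1(c), no consistent field excludes both crossings and point contacts.

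**Voxel images.** Take this field on the cubic lattice. For a block of $(a+1)\times(b+1)\times(c+1)$ voxels, (13) becomes
$$Z=2^{\,1+(a+b+c)/2}\,(2\xi)^{-(ab+bc+ca)}\,(1-\xi/4)^{-abc}.$$
By the linear sections property, the colours of two voxels at $\ell^1$ distance $k$ have correlation $\xi^k$. Every layer of voxels is a Schreiber–van Lieshout field, and so is every generic oblique slice.

**An isotropic surface.** Let $\mathcal T$ be a stationary isotropic Poisson plane process, which is almost surely regular. Given $\mathcal T$, construct the field with $\pi_H\equiv\xi$. The result is a motion-invariant system of non-crossing polyhedral surfaces. Its intersection with a fixed line is an independent thinning of a Poisson process, and hence is Poisson. The Markov property holds conditionally on $\mathcal T$.

## 6 Discussion and conclusion

For two exchangeable colours and activities in $(0,1)$, the planar theory extends to three dimensions, and flexible fields cease to exist once four hyperplanes meet. The bound $\pi_H<1$ is needed for the negative results. Independent fair colours correspond to $\pi_H\equiv1$ and satisfy (C1)–(C3) in every dimension.

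The dynamic representation samples the spatial fields exactly, with one random choice per cell. Redrawing the random variable behind one choice and repeating the sweep changes the interface by a surface, which is the spatial analogue of a disagreement loop. A Metropolis step adapts this move to a posterior distribution. We have proved nothing about the size of these surfaces or the mixing time of the resulting chain.

Condition (7) forces at least two of the three planes at a node of a flexible field to have activity at least $\sqrt2-1$. The passage to many hyperplanes of small activity, which in the plane leads to the continuum fields of Arak & Surgailis, is therefore unavailable for flexible fields in space. In applications, the scale of the segmentation would have to be set by the tessellation itself, for instance by planes fitted to the image gradient. It remains open whether more colours, or unequal colour frequencies, permit smaller activities on a fixed tessellation of $\mathbb R^3$, or flexible fields in $\mathbb R^4$.

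## References

Arak, T., Clifford, P. & Surgailis, D. (1993). Point-based polygonal models for random graphs. *Adv. Appl. Probab.* **25**, 348–372.

Arak, T. & Surgailis, D. (1989). Markov fields with polygonal realizations. *Probab. Theory Related Fields* **80**, 543–579.

Baxter, R. J. (1978). Solvable eight-vertex model on an arbitrary planar lattice. *Philos. Trans. Roy. Soc. London A* **289**, 315–346.

Fan, C. & Wu, F. Y. (1970). General lattice model of phase transitions. *Phys. Rev. B* **2**, 723–733.

Kikuchi, R. (1951). A theory of cooperative phenomena. *Phys. Rev.* **81**, 988–1003.

Kluszczyński, R., van Lieshout, M. N. M. & Schreiber, T. (2007). Image segmentation by polygonal Markov fields. *Ann. Inst. Statist. Math.* **59**, 465–486.

van Lieshout, M. N. M. (2012). Multi-colour random fields with polygonal realisations. arXiv:1204.2664.

Pelizzola, A. (2000). Cluster variation method and disorder varieties of two-dimensional Ising-like models. *Phys. Rev. B* **61**, 11510.

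Pickard, D. K. (1977). A curious binary lattice process. *J. Appl. Probab.* **14**, 717–731.

Pickard, D. K. (1980). Unilateral Markov fields. *Adv. Appl. Probab.* **12**, 655–671.

Qian, W. & Titterington, D. M. (1991). Multidimensional Markov chain models for image textures. *J. Roy. Statist. Soc. Ser. B* **53**, 661–674.

Rubinstein, B. I. P. & Rubinstein, J. H. (2012). A geometric approach to sample compression. *J. Mach. Learn. Res.* **13**, 1221–1261.

Schreiber, T. (2005). A polyhedral Markov field – pushing the Arak–Surgailis construction into three dimensions. arXiv:math/0503429.

Schreiber, T. & van Lieshout, M. N. M. (2010). Disagreement loop and path creation/annihilation algorithms for binary planar Markov fields with applications to image segmentation. *Scand. J. Statist.* **37**, 264–285.
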